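# How Long Must the Attacker Search? Near-Optimal Time Bounds for Haplotype Matrix Recovery under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genome studies often release the pairwise allele frequencies of N haplotypes over L SNP sites. Zhou et al. showed that deciding whether such data come from a haplotype matrix is NP-complete. They conjectured that deciding whether a given solution is unique is coNP-complete. We strengthen their theorem to time bounds that are optimal up to logarithmic factors in the exponent, assuming the Exponential Time Hypothesis (ETH). First, we reduce an m-clause 3-CNF formula to an instance with only $O(\sqrt m)$ sites, preserving the number of solutions. This proves the conjecture unconditionally and, under ETH, excludes time $2^{o(L^2)}\mathrm{poly}(N)$. A second reduction excludes time $2^{o(N^2/\log^{12}N)}\mathrm{poly}(L)$ under ETH. Known algorithms have exponents $O(L^2\log L)$ and $O(N^2)$. Under ETH, the optimal exponent is therefore $\min(N,L)^2$ up to logarithmic factors. All results concern exact frequencies and worst-case inputs.

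## 1 Introduction

Aggregate genome data are shared in the hope that they do not expose the sequences behind them. There are two reasons why they might not. Many different data-sets may have the same aggregate, and finding any one of them may take too long. This paper measures the second obstacle.

**Hardness of recovery.** Zhou et al. [1] studied the recovery of an $N\times L$ binary matrix from its pairwise allele frequencies. Their Theorem 1, derived from a result of Chvátal [2], states that deciding whether a solution exists is NP-complete. This leaves the running time largely open. Write $K=\min(N,L)$. The hard instances in their proof have three ones per column and can be solved in time $2^{O(K\log K)}\mathrm{poly}(N,L)$ (Appendix D). The general algorithms, however, have an exponent of about $K^2$. We know of no earlier lower bound whose exponent is superlinear in either N or L.

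**This work.** We show that, under ETH, the quadratic exponent is necessary in both parameters, up to logarithmic factors. The main difficulty is that an instance specifies the frequencies of *every* pair of sites. A reduction must write all of them down without knowing a satisfying assignment. It must also do so using far fewer sites, or haplotypes, than the formula has clauses.

**Contributions.**

- *Few sites.* We give a polynomial-time reduction from m-clause 3SAT to instances with $L=O(\sqrt m)$ and $N=O(m)$. It induces a bijection between satisfying assignments and solutions (Theorem 1). This gives the lower bound in L under ETH and proves Conjecture 1 of [1].
- *Few haplotypes.* We give a deterministic subexponential-time reduction to a list of instances with $N=O(\sqrt m\log^6m)$ and $L=O(\sqrt m\log m)$ (Theorem 2). Under ETH, trying all matrices is thus nearly optimal for square instances.
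- *Test statistics.* Under ETH, the lower bound in L also holds when r-squares are released in place of pairwise frequencies (Corollary 5).

## 2 Backgrounds and Assumptions

### 2.1 Aggregate Human-Genome Data

A haplotype matrix is a matrix $M\in\{0,1\}^{N\times L}$, with one row per haplotype and one column per site. Put $G=M^{\mathsf T}M$. The counts of the allele pairs 11, 10, 01 and 00 at sites i and j are
$$G_{ij},\qquad G_{ii}-G_{ij},\qquad G_{jj}-G_{ij},\qquad N-G_{ii}-G_{jj}+G_{ij}.$$
Given N, the pairwise frequencies and G determine each other.

An *instance* is therefore a pair $(N,G)$, with N in unary. A *solution* is an N-row binary matrix M with $M^{\mathsf T}M=G$. Solutions that differ only in row order are identified. We do not require 1 to be the minor allele, since complementing columns achieves this without changing the problem.

### 2.2 Threats

We consider five tasks.

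- *Existence:* decide whether an instance has a solution.
- *Recovery:* find a solution, given that one exists.
- *Counting:* compute the number of solutions.
- *Uniqueness:* given a solution, decide whether it is the only one.
- *Forced haplotype:* given a solution and one of its rows, decide whether that row occurs in every solution.

The last task corresponds to the intersection attack of [1].

### 2.3 Adversary Model

The adversary is a deterministic algorithm that must succeed on all inputs. Our time lower bounds assume ETH. By the sparsification lemma [3], ETH is equivalent to the following statement: for some $c>0$, no algorithm decides the satisfiability of m-clause 3-CNF formulas in time $O(2^{cm})$. The reductions themselves need no assumption.

Every variable of a formula is assumed to occur in it. Logarithms are binary.

## 3 Case 1: Recovery Threats with Few Sites

### 3.1 The Problem

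An instance with L sites contains about $L^2/2$ counts. The next theorem shows that this is enough to hold an arbitrary formula with $\Omega(L^2)$ clauses.

**Theorem 1.** *Given a 3-CNF formula φ with m clauses, one can construct in polynomial time an instance with $L=O(\sqrt m)$ and $N=O(m)$ whose solutions are in bijection with the satisfying assignments of φ. The bijection is computable in polynomial time in both directions.*

**Corollary 1.** *Uniqueness and Forced haplotype are coNP-complete. Counting is #P-complete.*

The construction has two ingredients. A coin-weighing matrix packs the $O(m\log m)$ bits that describe φ into $O(m)$ counts. Each unknown bit is then stored as the parity of a five-bit pattern. The patterns are arranged so that the pairwise counts reveal only quantities that the reduction already knows. The proofs are in Appendices B and D.

### 3.2 What the Adversary Cannot Do

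**Corollary 2.** *Under ETH, none of the five tasks of Section 2.2 can be solved in time $2^{o(L^2)}\mathrm{poly}(N)$.*

The integrality of the haplotype multiplicities is essential here. If fractional multiplicities are allowed, Existence becomes a linear program with $2^L$ variables, solvable in time $2^{O(L)}\mathrm{poly}(N)$.

### 3.3 What the Adversary Can Do

A known integer-programming algorithm comes within a factor $\log L$ of this bound in the exponent.

**Proposition 1 (from [4]).** *Existence can be decided in time $2^{O(L^2\log L)}\mathrm{poly}(N)$.*

## 4 Case 2: Recovery Threats with Few Haplotypes

### 4.1 The Problem

The matrices of Theorem 1 have about $L^2$ rows. To treat small studies, we shrink both dimensions at once.

**Theorem 2.** *For every fixed $\delta>0$ there is a deterministic algorithm with the following property. Given a 3-CNF formula φ with m clauses, it runs in time $O(2^{\delta m})$ and outputs a list of instances, each with*
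$$N=O(\sqrt m\,\log^6m)\qquad\text{and}\qquad L=O(\sqrt m\,\log m).$$
*The formula is satisfiable if and only if some instance in the list has a solution. The implied constants may depend on δ.*

We first encode φ by $O(\sqrt m)$ haplotypes, leaving most pairwise counts unspecified. There are too many possibilities to guess these counts. We therefore append filler haplotypes that move them into a short, precomputed list of targets. A bound on the growth of sumsets shows that a polylogarithmic factor more rows is enough. The proof is in Appendix C.

### 4.2 What the Adversary Cannot Do

**Corollary 3.** *Under ETH, neither Existence nor Recovery can be solved in time $2^{o(N^2/\log^{12}N)}\mathrm{poly}(L)$.*

### 4.3 What the Adversary Can Do

**Proposition 2 (the method of [5, 6]).** *All solutions can be listed in time $2^{N\min(N,L)}\mathrm{poly}(N,L)$.*

Together, these bounds determine the exponent for every polynomial relation between N and L.

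**Corollary 4.** *Fix a rational $a>0$ and put $b=2\min(1,a)$. On instances with $N=\lceil L^a\rceil$, Existence can be decided in time $2^{O(L^b\log L)}$. Under ETH, it cannot be decided on these instances in time $2^{O(L^c)}$ for any $c<b$.*

## 5 Case 3: Recovery Threats to Test Statistics

For two nonconstant sites, the r-square statistic is
$$r_{ij}^2=\frac{(NG_{ij}-G_{ii}G_{jj})^2}{G_{ii}(N-G_{ii})\,G_{jj}(N-G_{jj})}.$$
Theorem 2 of [1] states that it is NP-complete to decide whether given r-squares and single allele frequencies come from an N-row matrix. Combining Theorem 1 with the padding idea of that proof gives a stronger bound.

**Corollary 5.** *Under ETH, this problem cannot be solved in time $2^{o(L^2)}\mathrm{poly}(N)$.*

## 6 Related Work

The closest results are the NP-completeness theorems of Chvátal [2] and Zhou et al. [1]. The fractional problem is membership in the correlation polytope. Pitowsky [7] proved it NP-complete, and Caprara et al. [8] recently treated several variants.

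Hardness results, including results on counting, are known for three-way tables [9] and for databases with prescribed projections [10]. The bare coNP-completeness of Uniqueness can also be derived from the hardness of finding a second completion of a partial Latin square [11], by encoding rows, columns and symbols as sites. The new feature of Theorem 1 is that it preserves solutions with only $O(\sqrt m)$ sites.

On the algorithmic side, Proposition 1 is a direct application of Eisenbrand and Weismantel [4]. Proposition 2 is the basis-guessing method of Chandran, Issac and Karrenbauer [5], which Feldmann, Issac and Rai [6] developed for symmetric binary factorizations.

Our proofs borrow several tools.

- The coin-weighing matrices are due to Lindström [12], and our presentation follows the Fourier approach of Bshouty [13].
- Such matrices were used for ETH lower bounds in [14, 15]. The bound of [15] concerns integer programs whose constraint matrix is part of the input. Here that matrix is fixed by L, and only the right-hand side varies.
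- Encoding a witness so that its local marginals can be computed without it is an idea from zero-knowledge proofs. Broadbent and Grilo [16] applied it to quantum marginals.
- The grid layout in Appendix C is in the spirit of the grouping arguments of Cygan et al. [17]. That appendix also uses Valiant's universal circuits [18], a standard pigeonhole argument on sumsets, and greedy set covering.

## 7 Conclusion

Under ETH, the worst-case time needed to decide Existence has exponent $\min(N,L)^2$, up to logarithmic factors. Table 1 lists the bounds.

**Table 1.** Summary of main results, omitting polynomial factors.

| Parameter | Impossible under ETH | Known algorithm |
|---|---|---|
| Sites L | $2^{o(L^2)}$ | $2^{O(L^2\log L)}$ |
| Haplotypes N | $2^{o(N^2/\log^{12}N)}$ | $2^{O(N^2)}$ |

The logarithmic gaps remain open. Since the bounds are worst-case, they do not certify that any particular human data-set is safe to release.

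## A Terminologies

An *attribute* is a variable with finitely many values. We represent it by one site per value. A row *has* a value if it contains a 1 at the corresponding site. The *table* of two attributes is the block of G indexed by their values.

We use two facts throughout.

- If $G_{vw}=0$, no row of a solution contains both v and w.
- Suppose no row contains two values of an attribute, and the counts of its values sum to the number of rows. Then every row has exactly one value.

## B Proof of Theorem 1

### B.1 Two Lemmas

Let $\mathcal P_1,\dots,\mathcal P_4$ be partitions of a set U of *items* into nonempty parts. A *selection* is a vector $z\in\{0,1\}^U$ with exactly one 1 in each part of each partition.

**Lemma 1.** *From φ one can construct four partitions of a set of $O(m)$ items, whose selections are in bijection with the satisfying assignments of φ. The construction and both directions of the bijection take polynomial time.*

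*Proof.* Repeat literals so that every clause has three positions. Replace each variable x by copies $x^1,x^2,x^3$, use copy p in position p, and add the constraint $x^1=x^2=x^3$. We now have $O(m)$ constraints on three distinct variables each. The p-th variable of every constraint has superscript p.

The items are the pairs $(c,a)$, where c is a constraint and $a\in\{0,1\}^3$ satisfies it. The partition $\mathcal P_4$ groups the items by c.

For $p\le3$ and each variable y with superscript p, list the constraints containing y cyclically as $c_1,\dots,c_r$. Put into $\mathcal P_p$ the parts
$$\{(c_i,a):a_p=1\}\ \cup\ \{(c_{i+1},a):a_p=0\},\qquad i=1,\dots,r.$$
These parts are nonempty, and as y varies they partition U.

A vector z that respects $\mathcal P_4$ chooses one satisfying triple for each constraint. If the triple for $c_i$ gives y the value $y_i$, the displayed part contains $y_i+1-y_{i+1}$ chosen items. So z is a selection exactly when the triples agree on every variable. ∎

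**Lemma 2 ([12, 13]).** *For $q\ge2$ one can construct, in time polynomial in q, a binary matrix D with q columns and $O(q/\log q)$ rows such that $y\mapsto Dy$ is injective on $\{0,\dots,16\}^q$.*

*Proof.* Index the rows by the sets $X\subseteq[k]$. For each nonempty $S\subseteq[k]$ and each integer $h\ge0$ with $17^h\le2^{|S|-1}$, choose $17^h$ subsets of S of even size. Let the column $f_{S,h}(X)$ indicate that $X\cap S$ is one of them. Then
$$\sum_X(-1)^{|X\cap S|}f_{S',h}(X)=\begin{cases}0&\text{if }S\not\subseteq S',\\ 2^{k-|S|}\,17^h&\text{if }S'=S.\end{cases}$$

Suppose that $\sum c_{S,h}f_{S,h}=0$ for integers $|c_{S,h}|\le16$, not all zero. Take an inclusion-maximal S with a nonzero coefficient. The identity above gives $\sum_hc_{S,h}17^h=0$. This is impossible, because the first nonzero coefficient is not divisible by 17.

Each S supplies at least $|S|/5$ columns, so there are at least $k2^k/10$ columns in total. Take the least k for which this number is at least q, and keep q columns. Then $2^k=O(q/\log q)$. ∎

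### B.2 The Sites

Apply Lemma 1. Let $q\ge2$ be the least power of two with $q^2\ge|U|$, and take D from Lemma 2.

Give the items distinct addresses $(i_0(u),j_0(u))\in[q]^2$. For each $s=1,\dots,4$, give the parts of $\mathcal P_s$ distinct addresses in $[q]^2$, and let $(i_s(u),j_s(u))$ be the address of the part containing u. Let $v_\ell(u)$, for $1\le\ell\le8\log q$, be the bits of these four part addresses.

A *pattern* is a vector $\omega\in\mathbb F_2^5$ whose coordinates are indexed modulo 5. Write $\omega|_S$ for its restriction to S, and put $\omega(S)=\sum_{k\in S}\omega_k\in\mathbb F_2$. Define
$$E_k=\{k,k+1\}\quad(k\in\mathbb Z_5),\qquad S_s=\{s,s+2\}\quad(1\le s\le4).$$
These are the five sides and four of the diagonals of a pentagon, so all nine sets are distinct. Let $\bar S_s$ be the complement of $S_s$.

Each pair $(u,\omega)$ defines a row through the following attributes.

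- **(a)** The ten *tags* $i_s(u)$ and $j_s(u)$, for $0\le s\le4$.
- **(b)** The pair $(v_\ell(u),D_{r,j_0(u)})$, for every ℓ and every row r of D.
- **(c)** The five bits $\omega_k$, and the restrictions $\omega|_{S_s}$ and $\omega|_{\bar S_s}$ for $1\le s\le4$.
- **(d)** The pairs $(i_0(u),\omega|_{E_k})$ and $(j_0(u),\omega|_{E_k})$, for $k\in\mathbb Z_5$.
- **(e)** The pairs $(i_s(u),\omega(S_s))$ and $(j_s(u),\omega(\bar S_s))$, for $1\le s\le4$.

There are $8\log q\cdot O(q/\log q)=O(q)$ attributes of kind (b), each with four values. There are $O(1)$ other attributes, each with $O(q)$ values. Hence $L=O(q)=O(\sqrt m)$.

For any $z\in\{0,1\}^U$, let $M_z$ consist of the rows $(u,\omega)$ for which ω has total parity $z_u$. It has $N=16|U|=O(m)$ rows. A row determines its pair $(u,\omega)$, so z can be read from $M_z$.

### B.3 The Counts

Call a pair of distinct attributes *exposed* in any of three cases:

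- both are of kind (c);
- one is of kind (c) and the other is of kind (e);
- they are the two attributes of kind (e) with the same s.

The *index* of an exposed pair is 1 in the first case. Otherwise it is the value s belonging to its attribute or attributes of kind (e).

**Lemma 3.** *In $M_z$, the counts of a single attribute do not depend on z, and neither does the table of an unexposed pair. The table of an exposed pair of index s depends only on the sums of z over the parts of $\mathcal P_s$.*

*Proof.* The values of an exposed pair depend on u only through the part of $\mathcal P_s$ containing u. This proves the last claim.

For the other claims, it suffices to find a pattern of odd parity whose addition to ω changes none of the attributes in question. Adding it matches the 16 even rows of each item with its 16 odd rows.

Every attribute reads at most three coordinates of ω, and kinds (a) and (b) read none. Flipping an unread coordinate therefore handles single attributes and all pairs involving (a) or (b).

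Next suppose one attribute is of kind (d), so it reads some $E_k$. The other reads either at most two coordinates or exactly some $\bar S_s$. In the first case a coordinate is unread. In the second, $S_s\ne E_k$, so an element of $S_s$ is unread.

The remaining case is two attributes of kind (e) with different s. They read the parities of two proper subsets that are not complementary. Total parity is therefore not in the span of these two linear forms. So some odd pattern is annihilated by both. ∎

We can now define G. For each s, fix any $z^s\in\{0,1\}^U$ with exactly one 1 in each part of $\mathcal P_s$. Copy the table of every exposed pair of index s from $M_{z^s}$. Copy all other entries from $M_0$, the matrix for $z=0$. This takes polynomial time.

By Lemma 3, $M_z$ is a solution of $(N,G)$ for every selection z.

### B.4 There Are No Other Solutions

Let M be any solution.

*Step 1: every row is internally consistent.* By Appendix A, each row has exactly one value of each attribute. Any two of its values have a positive entry in G, so they occur together in the row of some pair $(u,\omega)$.

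Read the ten tags of the row from (a), and read its pattern ω from the five bits in (c). Each component of an attribute of kind (b), (c) or (d) is a function of one tag or of one bit. Each component of an attribute of kind (e) is a function of one tag or of one restriction in (c). Pairwise consistency therefore forces all attributes to be computed from the tags and ω by the rules of Section B.2. We do not yet know that the ten tags belong to the same item.

*Step 2: the tags are correct.* The table of $i_0$ and $j_0$ shows that exactly 16 rows carry the address of each item. No row carries any other address.

Fix i and ℓ. Let $y_j\in\{0,\dots,16\}$ count the rows with item address $(i,j)$ whose part addresses have ℓ-th bit equal to 1. Consider the attribute of kind (b) indexed by $(\ell,r)$. The number of rows with $i_0=i$ and value $(1,1)$ for this attribute is $(Dy)_r$.

Thus Dy is the same for M as for $M_0$. By Lemma 2, so is y. Hence $y_j=16\,v_\ell(u)$ whenever $(i,j)$ is the address of an item u. This holds for all ℓ, so all 16 rows at that address carry the tags of u.

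*Step 3: each item carries one parity class.* Fix u, and let $n(\omega)$ count its rows with pattern ω. The sets $E_{k+1}$ and $E_{k+3}$ partition $\mathbb Z_5\setminus\{k\}$. The table of $(i_0,\omega|_{E_{k+1}})$ and $(j_0,\omega|_{E_{k+3}})$ therefore gives
$$n(\omega)+n(\omega+e_k)=1\qquad\text{for all }\omega\text{ and }k,$$
where $e_k$ is the k-th unit vector. Since the five-dimensional cube is connected, n is the indicator of the even patterns or of the odd patterns. Hence $M=M_z$ for some z, up to row order.

*Step 4: z is a selection.* Fix a part P of $\mathcal P_s$. Count the rows that carry the address of P and satisfy $\omega(S_s)\ne\omega(\bar S_s)$. In $M_z$ there are $16\sum_{u\in P}z_u$ such rows. This count is determined by the table of the two attributes of kind (e) with index s. That table was copied from $M_{z^s}$, where the count is 16. So $\sum_{u\in P}z_u=1$.

The solutions are therefore exactly the matrices $M_z$ for selections z. With Lemma 1, this proves Theorem 1. ∎

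## C Proof of Theorem 2

Formulas whose size is bounded in terms of δ can be decided directly, so we assume that m is large.

### C.1 Placing the Formula on a Grid

**Lemma 4.** *In polynomial time one can construct $q=\Theta(\sqrt m)$ and $2q$ circuits $F_\lambda$, each of size $O(q)$ with input $(a,b)\in\{0,1\}^q\times\{0,1\}^q$, with the following property. The formula φ is satisfiable if and only if there are inputs $(a^\lambda,b^\lambda)$ accepted by the respective circuits such that*
$$\sum_\lambda a^\lambda_i\,b^\lambda_j=1\qquad\text{for all }i,j\in[q].\tag{1}$$

*Proof.* Give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. The resulting formula has $m'=\Theta(m)$ clauses of size at most three, and each variable lies in at most three clauses. Put $p=\lceil\sqrt{m'}\rceil$ and $q=9p$.

Assign the clauses greedily to the horizontal lines of a $q\times q$ grid. Put at most p clauses on each line, and put clauses that share a variable on different lines. At each step, at most p lines are full and at most six others are excluded, so a line is available.

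Say that two variables conflict if they occur in clauses on a common horizontal line. Each variable conflicts with fewer than $9p$ others. We can therefore assign the variables greedily to vertical lines so that conflicting variables get different lines. Every incidence between a clause and a variable now has its own cell.

Let $R_i$ test whether the bits on horizontal line i satisfy the clauses assigned to it. Let $C_j$ test whether, on vertical line j, cells belonging to the same variable hold equal bits. These tests have circuits of size $O(q)$. The formula is satisfiable exactly when some binary filling of the grid passes all of them.

The index λ ranges over the $2q$ lines.

- The circuit for horizontal line i accepts if $a=e_i$ and $R_i(b)$ holds.
- The circuit for vertical line j accepts if $b=e_j$ and $C_j(\mathbf 1-a)$ holds.

Given accepted inputs, let X be the filling described by the vectors b of the horizontal lines. Let $X'$ be the filling described by the vectors $\mathbf 1-a$ of the vertical lines. The sum in (1) equals $X_{ij}+1-X'_{ij}$. So (1) says exactly that $X=X'$. ∎

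### C.2 An Instance with Unspecified Counts

We use Valiant's theorem [18]. For each σ there is a circuit with $O(\sigma\log\sigma)$ two-input gates and additional control inputs that simulates any circuit having at most σ inputs and gates, once the controls are set suitably. The universal circuit and the control settings can be computed in polynomial time.

Take one such circuit, of size $O(q\log q)$, that simulates every $F_\lambda$. Introduce the following attributes:

- a *name*, whose $2q$ values are the lines λ;
- a binary attribute for each input, control input and gate output;
- a four-valued attribute for each gate, recording its two input bits.

Let V be the set of all their values, so $|V|=O(q\log q)$. Declare the following pairs in V *forbidden*:

- two values of the same attribute;
- a name λ and a control value that differs from the setting for $F_\lambda$;
- a gate value and a value of one of that gate's input or output wires that contradicts it;
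- a name and the value 0 of the final output.

A choice of one value per attribute has no forbidden pair exactly when it describes an accepting computation of the named circuit $F_\lambda$.

Let $A\subset V$ consist of the values "$a_i=1$", and let $B\subset V$ consist of the values "$b_j=1$". No pair in $A\times B$ is forbidden.

Call $c\in\{0,\dots,2q\}^V$ *admissible* if it equals 1 at every name and sums to $2q$ over the values of each attribute. Call a binary matrix Y with $2q$ rows and column set V *good* if:

1. no row contains a forbidden pair;
2. its vector of column sums is admissible;
3. $(Y^{\mathsf T}Y)_{vv'}=1$ for all $v\in A$ and $v'\in B$.

By Appendix A, the first two conditions say that Y consists of one accepting computation for each λ. The third condition is (1). Hence **φ is satisfiable if and only if a good matrix exists.**

### C.3 A Short List of Targets

For $W\subseteq V$, let $\mathcal S_W$ be the set of matrices $Z^{\mathsf T}Z$, where Z is binary, has $2q$ rows and column set W, and has no forbidden pair in any row. Its j-fold sumset $j\mathcal S_W$ is the corresponding set for $2qj$ rows. Zero rows are allowed, so these sumsets increase with j.

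**Lemma 5.** *Let $w,t\ge1$ be integers, let $|W|\le2w$, and put $Q=(2qt+1)^{4w^2}$. In time $Q^{O(1)}$ one can compute a set $\mathcal T_W\subseteq t\mathcal S_W$ with*
$$|\mathcal T_W|\le Q^{1/t}\ln Q+1$$
*such that for every $H\in\mathcal S_W$, some $T\in\mathcal T_W$ satisfies $T-H\in t\mathcal S_W$.*

*Proof.* Write $\mathcal S=\mathcal S_W$. A matrix in $t\mathcal S$ has at most $4w^2$ entries, all in $\{0,\dots,2qt\}$. Thus $|t\mathcal S|\le Q$. We can list all the sets $j\mathcal S$ with $j\le t$ in time $Q^{O(1)}$ by adding one row at a time.

Since $0\mathcal S=\{0\}$, the ratios $|(j+1)\mathcal S|/|j\mathcal S|$ for $0\le j<t$ have product at most Q. Choose j for which the ratio is at most $Q^{1/t}$. For each $H\in\mathcal S$, the translate $H+j\mathcal S$ then occupies at least a $Q^{-1/t}$ fraction of $(j+1)\mathcal S$.

By averaging, for any family of these translates, some point lies in at least a $Q^{-1/t}$ fraction of its members. Repeatedly add such a point to $\mathcal T_W$ and discard the translates containing it. There are at most Q translates initially, so none remains after $\lfloor Q^{1/t}\ln Q\rfloor+1$ steps.

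Every H now has a target $T\in H+j\mathcal S$. Hence $T-H\in j\mathcal S\subseteq t\mathcal S$. ∎

### C.4 The Instances

Let $\eta\in(0,1)$ be a small rational constant, to be chosen in terms of δ. Put
$$w=\left\lceil\frac{\eta q}{\sqrt{\log q}}\right\rceil,\qquad t=\left\lceil\frac{\log^3q}{\eta}\right\rceil.$$
Split each of A, B and $V\setminus(A\cup B)$ into groups of size at most w. This gives groups $V_1,\dots,V_h$ with $h\le|V|/w+3$.

Call an unordered pair $e=\{g,g'\}$ of distinct groups *open* unless one lies in A and the other in B. For an open pair, put $W_e=V_g\cup V_{g'}$ and compute $\mathcal T_{W_e}$ by Lemma 5. Let $d_g$ be the number of open pairs containing g. Some group lies outside $A\cup B$, so $d_g\ge1$ for every g.

A *guess* consists of an admissible vector c and a target $T_e\in\mathcal T_{W_e}$ for each open pair e. We build one instance per guess. Its sites are V together with three flags $\rho,\rho_A,\rho_B$.

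On $V\times V$, set
$$G=J+\sum_{e\text{ open}}T_e.\tag{2}$$
Here each $T_e$ is extended by zeros. The matrix J equals 1 on $A\times B$ and on $B\times A$, and 0 elsewhere.

The remaining data are defined through the following intended blocks of rows. Each block is zero on the sites of V outside its support.

| Block | Number of rows | Support | Column sums |
|---|---|---|---|
| Main block | $2q$ | $V$ | $c_v$ |
| One per open pair e | $2qt$ | $W_e$ | $(T_e)_{vv}-c_v$ |
| One per group g | $2q(d_g-1)$ | $V_g$ | $(d_g-1)c_v$ |

The main block receives the flag ρ. The support of every other block avoids A or avoids B. Such a block receives $\rho_A$ if its support avoids A, and $\rho_B$ otherwise.

Let N be the total number of rows. Define the entries involving flags as follows.

- The diagonal entry of a flag is the total number of rows in its blocks.
- The entry for two different flags is zero.
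- The entry for a flag and a site $v\in V$ is the total of the listed column sums at v over that flag's blocks.

All these numbers depend only on the guess. Discard the instance if any entry lies outside $\{0,\dots,N\}$.

### C.5 Correctness

*A good matrix yields a solvable instance.* Let Y be good, let c be its vector of column sums, and put $H=Y^{\mathsf T}Y$. For each open e, the principal submatrix $H_e$ on $W_e$ belongs to $\mathcal S_{W_e}$. Lemma 5 gives a target $T_e$ and a binary matrix $Z_e$ with $2qt$ rows such that
$$Z_e^{\mathsf T}Z_e=T_e-H_e.$$

Use Y as the main block and $Z_e$ as the block of e. As the block of g, use $d_g-1$ copies of Y restricted to $V_g$. Attach the flags. The entries involving flags are correct by construction, so it remains to check (2).

- Between the two groups of an open pair e, the contributions of Y and $Z_e$ add up to the corresponding entries of $T_e$.
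- Between a group in A and a group in B, only Y contributes, and every entry is 1.
- For $v,v'$ in the same group $V_g$, the total is
$$H_{vv'}+\sum_{e\ni g}\big((T_e)_{vv'}-H_{vv'}\big)+(d_g-1)H_{vv'}=\sum_{e\ni g}(T_e)_{vv'}.$$

So the instance for this guess has a solution.

*A solvable instance yields a good matrix.* Let M solve the instance for some guess. The flags are pairwise disjoint and their counts sum to N, so every row has exactly one flag. Let Y consist of the $2q$ rows flagged ρ, restricted to V.

Both J and every $T_e$ vanish on forbidden pairs. By (2), no row of M contains a forbidden pair. The entries between ρ and V show that Y has the admissible column sums c.

The entries between $\rho_A$ and A are zero, and so are those between $\rho_B$ and B. Thus no row outside Y contributes to an entry in $A\times B$. By (2), these entries are all 1. Hence Y is good.

### C.6 Size and Running Time

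We have $hw=O(q\log q)$ and $h=O(\eta^{-1}\log^{3/2}q)$. Therefore
$$L=|V|+3=O(q\log q),\qquad N=O(h^2tq)=O(\eta^{-3}q\log^6q).$$

For q large in terms of η, we have $\log Q\le8w^2\log q=O(\eta^2q^2)$. So all target lists are computed in time $2^{O(\eta^2q^2)}$. The logarithm of the number of guesses is at most
$$|V|\log(2q+1)+h^2\left(\frac{\log Q}{t}+\log(2\ln Q)\right)=O\!\left(\frac{h^2w^2\log q}{t}\right)+o(q^2)=O(\eta q^2).$$

The constants in these O-terms are independent of η, and $q^2=\Theta(m)$. Choosing η small enough makes the total time $O(2^{\delta m})$. ∎

## D Proofs of the Propositions and Corollaries

**Padding.** An instance $(N,G)$ can be enlarged without changing its number of solutions.

To add rows, first add a site $*$ with $G_{**}=N$ and $G_{*i}=G_{ii}$ for all i. Every 1 of a solution must then lie in one of the N rows marked by $*$. The number of rows can now be raised to any $N'\ge N$, and the additional rows are forced to be zero.

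To add sites, append zero rows and columns to G.

**Proof of Proposition 1.** Use one nonnegative integer variable for the multiplicity of each of the $2^L$ possible rows. The entries of G and the total N give $\mu=L(L+1)/2+1$ equations. Their coefficients lie in $\{0,1\}$ and their right-hand sides are at most N.

Eisenbrand and Weismantel [4] solve integer programs in nonnegative variables with μ equations, distinct columns, coefficients of absolute value at most Δ and right-hand side β in time $(\mu\Delta)^{O(\mu)}\|\beta\|_\infty^2$. Here this is $2^{O(L^2\log L)}\mathrm{poly}(N)$. ∎

**Proof of Proposition 2.** Reject unless G is positive semidefinite and has rank $r\le N$. Choose a set I of r sites for which $G_{I,I}$ is nonsingular. In any solution, the columns $M_I$ span all the columns, so
$$M=M_I\,G_{I,I}^{-1}\,G_{I,[L]}.$$
Try all $2^{Nr}$ binary choices of $M_I$ and keep those that give a solution with sorted rows. ∎

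If every column has three ones, we may assume $N\le3L$, and there are at most $N^{3r}$ choices of $M_I$. This gives the bound stated in Section 1 for the instances of [1].

**Proof of Corollary 1.** Counting is in #P, because we can count solutions with sorted rows. It is #P-hard by Theorem 1. For the other two problems, a suitable second solution certifies a negative answer, so both are in coNP.

Given $\varphi(x)$, form a circuit for
$$\big(y\wedge[x=0]\big)\ \vee\ \big(\neg y\wedge\varphi(x)\big).$$
Convert it to a 3-CNF formula with $O(m)$ clauses by introducing one uniquely determined variable per gate. This formula has exactly one satisfying assignment with $y=1$, and we know that assignment. Its other satisfying assignments have $y=0$ and correspond to those of φ.

Apply Theorem 1, and let M be the solution given by the known assignment. Then M is unique exactly when φ is unsatisfiable.

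For Forced haplotype, let u be the item that assigns 111 to the constraint $y^1=y^2=y^3$, and fix an odd pattern ω. The row $(u,\omega)$ occurs in exactly the solutions with $y=1$. So it is a row of M, and it occurs in every solution exactly when φ is unsatisfiable. ∎

**Proof of Corollaries 2 and 3.** The instances in Theorem 1 and in the proof of Corollary 1 have $L^2=O(m)$ and $N=O(m)$. An algorithm as in Corollary 2 for a decision or counting task would therefore decide 3SAT in time $2^{o(m)}$, contradicting ETH.

For each fixed δ, the instances in Theorem 2 satisfy $N^2/\log^{12}N=O(m)$. An Existence algorithm as in Corollary 3 would decide 3SAT in time $2^{\delta m+o(m)}$. Since δ is arbitrary, this also contradicts ETH.

A Recovery algorithm yields an Existence algorithm: run it up to its time bound and check its output. Both lower bounds therefore apply to Recovery. ∎

**Proof of Corollary 4.** The upper bound follows from Proposition 1 when $a\ge1$, and from Proposition 2 when $a<1$.

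For the lower bound, choose $R=m^{1/2+o(1)}$ larger than both dimensions of every instance in Theorem 2. Pad each instance to $L'=\lceil R^{2/b}\rceil$ sites and $N'=\lceil(L')^a\rceil$ rows. This is possible because both numbers are at least R. For $c<b$, we have $(L')^c=m^{c/b+o(1)}=o(m)$. An algorithm with running time $2^{O(L^c)}$ would then decide 3SAT in time $2^{\delta m+o(m)}$ for every δ, contradicting ETH. ∎

**Proof of Corollary 5.** Take an instance from Theorem 1. Reject it if some $G_{ij}$ exceeds $G_{ii}$. Otherwise delete the sites with $G_{ii}=0$ and pad to $N'=2N^2+1$ rows. No site is now constant, so all r-squares are defined.

Suppose two distinct nonnegative integers x and $x'$, used as the count $G_{ij}$, gave the same $r_{ij}^2$. Then
$$(x+x')N'=2G_{ii}G_{jj}\le2N^2,$$
which is impossible. So the r-squares and single allele frequencies determine G. The resulting instance has $O(\sqrt m)$ sites and $O(m^2)$ rows, and it is realizable exactly when φ is satisfiable. The bound follows as in Corollary 2. ∎
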